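# Spectrum Licenses for Competing Wireless Service Providers: A Tight One-Half Welfare Guarantee under Arbitrary Linear Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** When wireless service providers (SPs) share a band, price competition can destroy almost all social welfare. This paper determines how much can be saved by a regulator who assigns only frequencies and transmit powers. The market has $N\ge2$ access points (APs), each run by a different SP. Congestion is linear and interference-limited, and each AP spreads its traffic evenly over its licensed frequencies. Interference may have any strength and need not be symmetric. From the interference matrix alone we construct licenses with two guarantees. For every continuous nonincreasing inverse demand, every pure price equilibrium achieves at least the first-best welfare of a band half as wide, and hence at least half of the first best. For linear demand, the factor $1/2$ holds at every mixed or correlated equilibrium, and such equilibria always exist. No licensing rule guarantees a larger constant, even if it knows the demand. With linear demand and arbitrary ownership of the APs, the same licenses guarantee $2/5$ at pure equilibria, and $1/2$ if interference is symmetric.

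## I. Introduction

A spectrum regulator usually decides who may transmit, on which frequencies and at what power, and leaves retail prices to the market. Exclusive licenses remove interference but give up spatial reuse. A shared band allows reuse, but no SP pays for the interference it causes. It is natural to ask whether some assignment of frequencies and powers makes competition work in every network.

When each link's congestion depends only on its own flow, price competition has constant efficiency guarantees under suitable conditions on demand and latency [2]–[4]. Interference changes this. Zhang and Zhang [1] introduced the model used here and showed, for two APs, that the ratio of monopoly welfare to duopoly welfare is unbounded. They call this ratio the price of competition on social welfare (PoCS). Nguyen et al. [5] showed that adding a shared band can lower welfare, and Berry et al. [6] studied intermittently available bands. Neither model has a general interference matrix. For general interaction matrices, the closest bounds we know are those of Farahat and Perakis [7] and of Chen, Jiang and Jasin [8]. The latter guarantee a fraction $4(1-\mu)/(2-\mu)^2$ of the optimal revenue when the demand matrix is diagonally dominant with parameter $\mu<1$. Their market is taken as given, and the bound vanishes as $\mu\to1$.

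We let the regulator shape the market and find the exact worst-case answer, which is $1/2$. Our *balanced plan* selects some APs, adjusts their powers, and gives them partially overlapping frequency sets. It uses no information about demand. In the linear congestion model of Section II we prove the following.

1. With one AP per SP and arbitrary demand, every pure equilibrium is at least as good as a central planner who has half of the band (Theorem 1).
2. With one AP per SP and linear demand, equilibria exist, and every mixed or correlated equilibrium attains half of the first best (Theorem 2).
3. With arbitrary ownership and linear demand, every pure equilibrium attains $2/5$ of the first best, and $1/2$ if interference is symmetric (Theorem 3).
4. There are markets with $N$ single-AP providers in which no plan and no equilibrium attains more than $1/2+3/(4\sqrt N)$ of the first best (Theorem 4).

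Several ideas come from earlier work. Restricting capacity softens price competition [9], and raising latencies on purpose can improve selfish routing [10]. The comparison with a handicapped planner follows Roughgarden and Tardos [11]. Our choice of powers is a form of line-sum-symmetric scaling [12], and our capacity program extends that of Motzkin and Straus [13].

Section II gives the model. Section III constructs the plan and studies the users' response to it. Section IV proves the guarantees, and Section V proves tightness and bounds PoCS. Section VI gives an example, and Section VII concludes.

## II. System Model

### A. Licenses and Congestion

There are $N\ge2$ APs. The interference matrix $A$ has $A_{ii}=1$ and $A_{ij}>0$, where $A_{ij}$ is the normalized gain from the users of AP $j$ to AP $i$. In the notation of [1], $A_{ij}=\tilde g_{j,i}$. Nothing else is assumed about $A$. The band is the interval $[0,1]$.

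**Definition 1 (License Plan).** A plan consists of a nonempty set $T$ of APs and, for each $i\in T$, a power $P_i>0$ and a frequency set $F_i\subseteq[0,1]$. Each $F_i$ is a finite union of intervals of total length $\beta_i>0$. At flows $x=(x_i)_{i\in T}$, the congestion of AP $i$ is $(Bx)_i$, where
$$
B_{ij}=A_{ij}\,\frac{P_j}{P_i}\,\frac{|F_i\cap F_j|}{\beta_i\beta_j}. \tag{1}
$$

Formula (1) is the SINR example of [1] applied frequency by frequency. Noise is neglected, and delay is proportional to the ratio of interference to signal. Each session of AP $j$ is placed uniformly in $F_j$, so AP $j$ has load density $x_j(f)=x_j\mathbf 1_{F_j}(f)/\beta_j$. The delay of AP $i$ at frequency $f$ is $\sum_jA_{ij}(P_j/P_i)x_j(f)$, and its average over $F_i$ is $(Bx)_i$. Full sharing at equal powers gives $B=A$, which is the model of [1]. Disjoint sets give the usual congestion $x_i/\beta_i$ of exclusive licenses.

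### B. Users and Providers

The inverse demand $u:[0,\infty)\to\mathbb R$ is continuous and nonincreasing, with $u(0)>0$. It is *linear* if $u(X)=w-sX$ with $w>0$ and $s\ge0$. We write $X=\sum_ix_i$ and $d=u(X)$.

**Definition 2 (Wardrop Equilibrium).** Given prices $p\ge0$, a flow $x\ge0$ is a Wardrop equilibrium (WE) if $p_i+(Bx)_i\ge d$ for all $i\in T$, with equality when $x_i>0$.

At a WE we have $d>0$ and $x_i\le u(0)$. The WE will be unique in every pricing game that we analyze. AP $i$ earns $p_ix_i$. Except in Theorem 3 and in comparisons with monopoly, each AP belongs to a different SP.

**Definition 3 (Price Equilibrium).** A price vector is a *pure equilibrium* if no SP gains by changing its own prices. A random price vector is a *correlated equilibrium* if, almost surely, each $p_i$ maximizes the expected profit of SP $i$ against the conditional law of the other prices given $p_i$. It is a *mixed equilibrium* if the prices are also independent.

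Let $\Pi=\sum_ip_ix_i$ be the total profit and $\mathrm{CS}=\int_0^X(u-d)$ the consumer surplus. Social welfare is
$$
\mathrm{SW}=\Pi+\mathrm{CS}=\int_0^Xu-x^TBx .
$$
For random prices, $\Pi$, CS and SW denote expectations. The *first best* OPT is the largest value of $\int_0^Xu-x^TBx$ over all plans and all flows. Thus the benchmark chooses frequencies, powers and traffic together.

## III. The Balanced Plan and Its Wardrop Equilibrium

### A. Construction of the Plan

Define the *capacity* $C$ by
$$
\frac1C=\inf\Big\{\sum_{i,j}A_{ij}\frac{P_j}{P_i}x_ix_j:\ x\ge0,\ \sum_ix_i=1,\ P>0\Big\}. \tag{2}
$$
Using a single AP shows that $C\ge1$.

**Lemma 1 (Balanced Optimum).** The infimum in (2) is positive and attained, and
$$
\mathrm{OPT}=\max_{X\ge0}\Big\{\int_0^Xu-\frac{X^2}{C}\Big\}. \tag{3}
$$
Let $(x,P)$ be a minimizer and $T$ the support of $x$. On $T$, put $y=Cx$ and $H_{ij}=A_{ij}P_j/P_i$. If $C>1$, then
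$$
H_{ij}\ge0,\qquad Hy=H^Ty=\mathbf 1,\qquad H+H^T\succeq0,\qquad \sum_iy_i=C,\qquad 0<y_i\le \frac C2. \tag{4}
$$

*Proof.* Put $f_i=x_i/P_i$ and $g_i=x_iP_i$, and consider minimizing $f^TAg$ over $f,g\ge0$ with $\sum_i\sqrt{f_ig_i}=1$. Replacing $(f,g)$ by $(cf,g/c)$, we may assume $\sum f_i=\sum g_i$. Then $f^TAg\ge(\min A_{ij})(\sum f_i)^2$, so a positive minimum is attained. Setting $f_i=g_i=0$ wherever $f_ig_i=0$ does not raise the objective, and gives a minimizer of (2).

For any plan and flow, applying (2) at each frequency gives
$$
x^TBx\ge\frac1C\int_0^1\Big(\sum_ix_i(f)\Big)^2df\ge \frac{X^2}{C}.
$$
Equality holds when the APs of a minimizer share the whole band at its powers and in its proportions. This proves (3).

Now let $(x,P)$ be a minimizer and $\bar H=(H+H^T)/2$. Stationarity in $\log P_i$ gives $(Hx)_i=(H^Tx)_i$ on $T$. Stationarity in $x$ gives $\bar Hx=\mathbf 1/C$. Hence $Hy=H^Ty=\mathbf 1$.

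The second-order condition says that $z^T\bar Hz\ge0$ whenever $\mathbf 1^Tz=0$. Every vector is such a $z$ plus a multiple of $y$, and $\bar Hy=\mathbf 1$. It follows that $\bar H-\mathbf 1\mathbf 1^T/C\succeq0$. This is the Gram matrix of vectors $v_i$ of common length $\sqrt{1-1/C}>0$, and $\|\sum y_iv_i\|^2=C-C=0$. The triangle inequality gives $y_i\le\sum_{j\ne i}y_j$. ∎

If $A$ is symmetric, then $P_j/P_i+P_i/P_j\ge2$ shows that equal powers are optimal. In that case we choose equal powers, so $H$ is symmetric.

**Definition 4 (Balanced Plan).** If $C>1$, take $T$, $P$ and $y$ from Lemma 1, and choose frequency sets with
$$
\beta_i=\frac{2y_i}{1+2y_i},\qquad |F_i\cap F_j|=\beta_i\beta_j\quad(i\ne j).
$$
If $C=1$, give two APs disjoint thirds of the band at equal powers, and put $y=(\frac12,\frac12)$ and $H=2I$.

To obtain such sets, cut the band into intervals indexed by $U\subseteq T$, of lengths $\prod_{i\in U}\beta_i\prod_{i\notin U}(1-\beta_i)$, and license interval $U$ to the APs in $U$. In both cases of Definition 4, (4) holds and
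$$
B=H+\operatorname{diag}\Big(\frac1{2y_i}\Big). \tag{5}
$$

**Remark 1.** By Carathéodory's theorem, $1+|T|(|T|+1)/2$ intervals suffice, as in the construction of small sample spaces [14]. If $A$ is symmetric and positive semidefinite, (2) is a convex quadratic program. We do not claim that (2) is easy in general, since the Motzkin–Straus program for the independence number [13] is a limiting case.

**Remark 2.** A small SP can charge only for the congestion that its own users cause one another. The plan enlarges that congestion. At the flow $x=dy/2$, a user's disutility $d$ consists of $d/2$ from $H$, $d/4$ from the narrower band and $d/4$ in price. The profit is then $Cd^2/8$. The proofs compare equilibrium profits with this value.

### B. Existence and Uniqueness of Wardrop Equilibrium

From here to the end of Section IV, the plan is the balanced plan. We rescale flows and prices by
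$$
b_i=\sqrt{y_i},\qquad \xi_i=x_i/b_i,\qquad q_i=b_ip_i,\qquad V_{ij}=b_iH_{ij}b_j,\qquad R=V+\tfrac12I.
$$
Then $X=b^T\xi$, $\|b\|^2=C$, and AP $i$ earns $q_i\xi_i$.

Let $S$ and $K$ be the symmetric and skew-symmetric parts of $V$. The matrix $V$ is entrywise nonnegative and $Vb=V^Tb=b$. The Schur test and (4) therefore give
$$
\|V\|\le1,\qquad 0\preceq S\preceq I,\qquad |K_{ij}|\le S_{ij}. \tag{6}
$$

Put $t=db-R\xi$. The WE conditions become
$$
t\le q,\qquad t_i=q_i\ \text{ whenever }\xi_i>0 .
$$
Since $b^TR=\frac32b^T$, every flow satisfies
$$
b^T\big(t+\tfrac32\xi\big)=Cd. \tag{7}
$$

**Lemma 2 (Response to Prices).** Every price vector has a unique WE, and a mixed price equilibrium exists. Let $\xi,\xi'$ be the WEs at $q,q'$, and put $z=\xi'-\xi$ and $h=t-t'=(d-d')b+Rz$. Then
$$
z_jh_j\le z_j(q_j-q'_j)\quad\text{for every }j, \tag{8}
$$
$$
\tfrac12\|z\|^2\le z^TRz\le z^Th\le z^T(q-q'). \tag{9}
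$$
In particular, $\|z\|\le2\|q-q'\|$.

*Proof.* The map $\xi\mapsto q+R\xi-u(b^T\xi)b$ is continuous and strongly monotone on the nonnegative orthant. The complementarity problem of such a map has exactly one solution [15, Thm. 2.3.3]. By complementarity,
$$
z_j\big(h_j-q_j+q'_j\big)=\xi'_j(t_j-q_j)+\xi_j(t'_j-q'_j)\le0,
$$
which is (8). Since $u$ is nonincreasing, $(d-d')\,b^Tz\ge0$, and (9) follows.

Profits are thus continuous in prices, and a price $p_i\ge u(0)$ earns nothing. A game with finitely many players, compact metric strategy sets and continuous payoffs has a mixed equilibrium [16]. Apply this with strategy sets $[0,u(0)]$. ∎

### C. Bounds on Market Power

A price cut can move traffic throughout the network and can make other APs gain or lose all their users. The next lemma controls the total effect, however asymmetric the interference is.

**Lemma 3 (Matrix Bounds).** Let $s\ge0$, $\sigma=sC$ and $M=R+s\,bb^T$. For every real vector $z$ and every $i$,
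$$
\|Mz\|^2\le\big(\tfrac94+\sigma\big)\,z^TMz, \tag{10}
$$
$$
(Mz)_i^2\le(2+sy_i)\,z^TMz. \tag{11}
$$

*Proof.* We first show that $\|K\|^2\le\frac12$. Since $K$ is normal, $\|K\|$ is the maximum of $|\zeta^*K\zeta|$ over complex unit vectors $\zeta$. Write $\zeta_j=r_je^{\mathrm i\phi_j}$ with $r_j\ge0$, and put $\chi_j=r_je^{2\mathrm i\phi_j}$. By (6) and Cauchy–Schwarz,
$$
\begin{aligned}
|\zeta^*K\zeta|^2&=\Big(\sum_{j,k}K_{jk}r_jr_k\sin(\phi_k-\phi_j)\Big)^2\\
&\le (r^TSr)\sum_{j,k}S_{jk}r_jr_k\sin^2(\phi_k-\phi_j)
=(r^TSr)\,\frac{r^TSr-\chi^*S\chi}{2}\le\frac12 .
\end{aligned}
$$

Let $Q\succeq\frac12I$ be the symmetric part of $M$. Then $M=Q+K$ and $MQ^{-1}M^T=Q+KQ^{-1}K^T$. Cauchy–Schwarz in the inner product defined by $Q$ gives, for every $v$,
$$
(v^TMz)^2\le\big(v^TMv+2\|Kv\|^2\big)\,z^TMz. \tag{12}
$$

Let $\|v\|=1$ and $\alpha=v^TSv\in[0,1]$. The parallelogram law gives
$$
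\|Kv\|^2=\tfrac12\big(\|Vv\|^2+\|V^Tv\|^2\big)-\|Sv\|^2\le1-\alpha^2 .
$$
So the factor in (12) is at most
$$
\sigma+\tfrac12+\alpha+2\min\{\tfrac12,1-\alpha^2\}\le\sigma+\tfrac32+\tfrac1{\sqrt2}<\sigma+\tfrac94 .
$$
This proves (10).

For (11), take $v$ to be the coordinate vector $e_i$, so that $\alpha=S_{ii}$. By (6),
$$
\|Ke_i\|^2\le\sum_{j\ne i}S_{ji}^2=(S^2)_{ii}-\alpha^2\le\alpha-\alpha^2 .
$$
The factor in (12) is now at most $sy_i+\frac12+3\alpha-2\alpha^2\le sy_i+\frac{13}8$. ∎

## IV. Oligopoly Analysis

We will use the convex function $\psi(\rho)=\rho+3+\frac9{4\rho}$. It satisfies $\psi(\frac12)=8$ and
$$
\big(q+\tfrac32m\big)^2=qm\,\psi(q/m)\qquad(q,m>0). \tag{13}
$$

### A. General Demand

Halving the band doubles every load density. By (3), the first best on half of the band is
$$
\mathrm{OPT}_{1/2}=\max_{X\ge0}\Big\{\int_0^Xu-\frac{2X^2}{C}\Big\}.
$$

**Theorem 1 (Pure Equilibria).** Suppose that each SP owns one AP. Under the balanced plan, for every continuous nonincreasing $u$, every pure equilibrium satisfies
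$$
\mathrm{SW}\ \ge\ \mathrm{OPT}_{1/2}\ \ge\ \tfrac12\,\mathrm{OPT}.
$$

*Proof.* The second inequality follows by using half of the optimal traffic in (3), because $\int_0^{X/2}u\ge\frac12\int_0^Xu$. For the first, note that for every $X'\ge0$,
$$
\int_0^{X'}u-\frac{2X'^2}C=\int_0^{X'}(u-d)+dX'-\frac{2X'^2}{C}\le \mathrm{CS}+\frac{Cd^2}{8}.
$$
It therefore suffices to show that $\Pi\ge Cd^2/8$. Let $J=\{i:\xi_i>0\}$, and define $\theta$ by $\sum_{i\in J}y_i=\theta C$.

If $i\notin J$, then $t_i\le0$. Otherwise let SP $i$ move to a price $q_i'\in(0,t_i)$. If it still had no users, (9) would give $z=0$, and hence $t'_i=t_i>q'_i$, which is impossible. So it would earn a positive profit.

If $i\in J$, raising $q_i$ by $\varepsilon$ lowers $\xi_i$ by at most $2\varepsilon$. Thus $(q_i+\varepsilon)(\xi_i-2\varepsilon)\le q_i\xi_i$, and letting $\varepsilon\to0$ gives $q_i\ge\xi_i/2$.

*Case 1: $\theta\le3/4$.* For $i\notin J$ we have $(V\xi)_i=db_i-t_i\ge db_i$. By (6),
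$$
\Pi\ge\tfrac12\|\xi\|^2\ge\tfrac12\|V\xi\|^2\ge\tfrac12(1-\theta)Cd^2\ge\tfrac18Cd^2 .
$$

*Case 2: $\theta>3/4$.* Let an SP $i\in J$ lower $q_i$ by $\varepsilon$. For small $\varepsilon$, every AP in $J$ keeps a positive flow. On the coordinates in $J$ we then have $Rz=\varepsilon e_i-(d-d')b$. Whatever the value of $d-d'$, this gives
$$
\|Rz\|^2\ge\varepsilon^2\Big(1-\frac{y_i}{\theta C}\Big)\ge\varepsilon^2\Big(1-\frac1{2\theta}\Big).
$$
On the other hand, (10) with $s=0$ and (9) give $\|Rz\|^2\le\frac94\varepsilon z_i$. Hence
$$
z_i\ge\frac\varepsilon k,\qquad\text{where } k=\frac{9\theta}{4\theta-2}\ge\frac92 .
$$
The price cut is unprofitable, so $q_i\le k\xi_i$. Thus $q_i/\xi_i\in[\frac12,k]$, and on this interval $\psi\le k+\frac72$. By (7), (13) and Cauchy–Schwarz,
$$
Cd\le\sum_{i\in J}b_i\big(q_i+\tfrac32\xi_i\big)\le\sqrt{\theta C\,\big(k+\tfrac72\big)\,\Pi}.
$$
The function $\theta(k+\frac72)=\frac{9\theta^2}{4\theta-2}+\frac72\theta$ is convex on $[\frac34,1]$, with endpoint values $\frac{123}{16}$ and $8$. It is therefore at most $8$, and $\Pi\ge Cd^2/8$. ∎

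### B. Mixed and Correlated Equilibria

Theorem 1 does not assert that a pure equilibrium exists. For linear demand we obtain a guarantee that needs no such assumption. Put $\sigma=sC$. By (3), $\mathrm{OPT}=Cw^2/(4+2\sigma)$.

We have $w=\mathbb Ed+s\,\mathbb EX$ and $\mathrm{CS}\ge\frac s2(\mathbb EX)^2$. Cauchy–Schwarz then gives, for any $\kappa>0$,
$$
\Pi\ge\frac{C(\mathbb Ed)^2}{\kappa}\quad\Longrightarrow\quad
w^2\le\mathrm{SW}\Big(\frac\kappa C+2s\Big)\quad\Longrightarrow\quad
\frac{\mathrm{SW}}{\mathrm{OPT}}\ge\frac{4+2\sigma}{\kappa+2\sigma}. \tag{14}
$$

**Theorem 2 (Correlated Equilibria).** Suppose that each SP owns one AP and demand is linear. Under the balanced plan a mixed equilibrium exists, and every correlated equilibrium satisfies
$$
\frac{\mathrm{SW}}{\mathrm{OPT}}\ \ge\ \frac{2+\sigma}{4+(1+2\nu)\sigma}\ \ge\ \frac12,\qquad\text{where }\nu=\sum_i\Big(\frac{y_i}C\Big)^2 .
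$$

*Proof.* Existence is part of Lemma 2, and $\nu\le\frac12$ by (4). With linear demand, $h=Mz$.

Fix an SP $i$ and let $k=k_i=2+sy_i$. If it alone lowers its price to $q'\in[0,q_i]$, then
$$
\xi_i'\ge\xi_i+\frac{t_i-q'}{k}. \tag{15}
$$
Indeed, if $q'\ge t_i$, the old flow is still the WE. If $q'<t_i$, then $h_i\ge t_i-q'>0$. Inequalities (11) and (8) give $h_i^2\le k\,z^Th\le kz_ih_i$, so $z_i\ge h_i/k$.

Now condition on $q_i=q$. Let $m$ and $\tau\le q$ be the conditional means of $\xi_i$ and $t_i$, and let $\pi=qm$. A small price increase is unprofitable, so $m\le2q$ as in Theorem 1. Price cuts are unprofitable, so (15) gives
$$
q'\,(\tau+km-q')\le k\pi\qquad(0\le q'\le q). \tag{16}
$$
We claim that
$$
\tau+\tfrac32m\le2\sqrt{k\pi}. \tag{17}
$$
Put $g=\tau+km$, which is at least the left side of (17).

- If $g\le0$, the claim is immediate.
- If $0<g\le2q$, take $q'=g/2$ in (16) to get $g^2\le4k\pi$.
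- If $g>2q$, then $km>q$, so $m>0$ and $q/m\in[\frac12,k]$. Both $\psi(\frac12)=8$ and $\psi(k)=(k+\frac32)^2/k$ are at most $4k$. The claim follows from $\tau\le q$ and (13).

Let $\Pi_i$ be the expected profit of SP $i$. Take expectations in (17), and apply Jensen's inequality, (7) and Cauchy–Schwarz:
$$
C\,\mathbb Ed\le2\sum_ib_i\sqrt{k_i\Pi_i}\le2\Big(\Pi\sum_iy_ik_i\Big)^{1/2}=2\sqrt{\Pi\, C\,(2+\nu\sigma)} .
$$
Now use (14) with $\kappa=8+4\nu\sigma$. ∎

### C. Providers with Several APs

The plan does not depend on who owns the APs. It keeps a guarantee after any mergers among the SPs.

**Theorem 3 (Arbitrary Ownership).** Suppose that demand is linear and that the APs are divided among SPs in any way. Each SP sets a separate price at each of its APs. Under the balanced plan, every pure equilibrium satisfies
$$
\frac{\mathrm{SW}}{\mathrm{OPT}}\ge\frac{4+2\sigma}{10+3\sigma}\ge\frac25 .
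$$
If $A$ is symmetric, the bound improves to $(4+2\sigma)/(8+3\sigma)\ge\frac12$.

*Proof.* Put $\gamma=5+\sigma$ if $A$ is symmetric, and $\gamma=7+\sigma$ otherwise. Then
$$
\|Mz\|^2+\tfrac94\|z\|^2\le\gamma\,z^TMz\qquad\text{for all }z. \tag{18}
$$
In the general case this follows from (10) and $\|z\|^2\le2z^TMz$. In the symmetric case, $M$ is symmetric with eigenvalues $\lambda\in[\frac12,\frac32+\sigma]$, and there $\lambda+\frac9{4\lambda}\le5+\sigma$.

Consider an SP that owns the set $U\subseteq T$. Let $\tau$ be the positive part of $t_U$. Replacing its prices by $\tau$ changes neither the flow nor its profit $\pi=\tau^T\xi_U$. Put
$$
c=\frac{2\gamma}9,\qquad r=\sqrt{c^2-\tfrac49},\qquad g=c\tau-\xi_U .
$$
Let the SP deviate to $q'_U=\tau-\varepsilon g=(1-c\varepsilon)\tau+\varepsilon\xi_U$, which is nonnegative for small $\varepsilon>0$. We apply Lemma 2 to the change from $\tau$ to $q_U'$. In particular, $z=O(\varepsilon)$.

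For small $\varepsilon$, every $i\in U$ has $|h_i|\ge\varepsilon|g_i|$:

- if $\xi_i>0$, then $h_i=\varepsilon g_i$;
- if $\xi_i=0<\tau_i$, then $h_i\ge\varepsilon g_i>0$;
- if $\xi_i=\tau_i=0$, then $g_i=0$.

Hence (18) and (9) give $\varepsilon^2\|g\|^2+\frac94\|z_U\|^2\le\gamma\varepsilon\,g^Tz_U$. Completing the square,
$$
\|z_U-c\varepsilon g\|\le r\varepsilon\|g\| .
$$
The change in the SP's profit is therefore
$$
\tau^Tz_U-\varepsilon g^T\xi_U+O(\varepsilon^2)\ \ge\ \varepsilon\|g\|\big(\|g\|-r\|\tau\|\big)+O(\varepsilon^2).
$$
At an equilibrium this forces $\|g\|\le r\|\tau\|$. Squaring gives $\|\tau\|^2+\frac94\|\xi_U\|^2\le\gamma\pi$, that is,
$$
\|\tau+\tfrac32\xi_U\|^2\le(\gamma+3)\pi .
$$
Sum over the SPs and use (7) and Cauchy–Schwarz to get $Cd\le\sqrt{C(\gamma+3)\Pi}$. Now use (14) with $\kappa=\gamma+3$. ∎

## V. Comparison of Monopoly and Oligopoly

### A. A Limit for Every Plan

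**Theorem 4 (Tightness).** Let $A_{ij}=a\in(0,1)$ for all $i\ne j$, let $u\equiv w$, and let each SP own one AP. Under every plan the WE is unique, and every correlated equilibrium satisfies
$$
\frac{\mathrm{SW}}{\mathrm{OPT}}\le\frac{1+(N-1)a}{Na\,(2-a)} .
$$
For $a=N^{-1/2}$, this is at most $\frac12+\frac3{4\sqrt N}$.

*Proof.* Here $C=N/(1+(N-1)a)$, $\mathrm{OPT}=Cw^2/4$ and $\mathrm{SW}=\Pi$.

Fix a plan. The matrix $\Omega_{ij}=|F_i\cap F_j|/(\beta_i\beta_j)$ is a Gram matrix, so
$$
\Gamma=(1-a)\operatorname{diag}(1/\beta_i)+a\Omega
$$
is symmetric and positive definite. Since $B_{ij}=\Gamma_{ij}P_j/P_i$, the WE conditions for the flows $P_ix_i$ and prices $P_ip_i$ form a complementarity problem with matrix $\Gamma$. The WE is thus unique, and (8) holds in these variables with $h=\Gamma z$.

Suppose that $x_i>0$ and SP $i$ lowers $p_i$ by $\varepsilon$. Then $h_i\ge P_i\varepsilon$ and $h_i^2\le\Gamma_{ii}\,z^T\Gamma z\le z_ih_i/\beta_i$. So $x_i$ rises by at least $\beta_i\varepsilon$.

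Condition on $p_i=p>0$. Let $m$ be the conditional mean of $x_i$, and $\omega$ the conditional probability that $x_i>0$. A small cut is unprofitable, so $p\,\omega\beta_i\le m$. Also $m^2\le\omega\,\mathbb E[x_i^2\mid p_i=p]$. Hence
$$
pm\le\mathbb E[x_i^2\mid p_i=p]/\beta_i ,
$$
and this is trivial if $\omega=0$ or $p=0$. Summing gives $\Pi\le\mathbb E\sum_ix_i^2/\beta_i$.

Since $P_j/P_i+P_i/P_j\ge2$ and $x^T\Omega x\ge X^2$, we have $x^TBx\ge(1-a)\sum_ix_i^2/\beta_i+aX^2$. Therefore
$$
\Pi=\mathbb E\big[wX-x^TBx\big]\le\frac{w^2}{4a}-(1-a)\Pi ,
$$
so $\Pi\le w^2/(4a(2-a))$. This is the stated bound. For $a=N^{-1/2}$ it equals $(1+a-a^2)/(2-a)\le\frac12+\frac34a$. ∎

### B. Price of Competition on Social Welfare

For a given plan and equilibrium, let PoCS be the welfare under a profit-maximizing monopolist on the fully shared band, divided by the welfare of that equilibrium. Without licenses this ratio is unbounded, even for two APs [1].

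**Corollary 1 (Bound on PoCS).** Suppose that each SP owns one AP. Under the balanced plan, $\mathrm{PoCS}\le2$ at every pure equilibrium, and at every correlated equilibrium if demand is linear. No rule for choosing a plan from $A$ and a linear demand guarantees a smaller constant, even if it also selects the equilibrium.

*Proof.* Monopoly welfare is at most OPT, so the upper bound follows from Theorems 1 and 2. In the market of Theorem 4, a monopolist earns OPT by charging $w/2$ at every AP. Take $a=N^{-1/2}$ and let $N\to\infty$. ∎

## VI. Numerical Illustrations

Take $N=1000$, $A_{ij}=a=0.05$ for $i\ne j$, and linear demand. We compare three plans, each with $B=\lambda I+c\,\mathbf 1\mathbf 1^T$:

- full sharing has $(\lambda,c)=(1-a,\ a)$;
- equal exclusive licenses have $(\lambda,c)=(N,\ 0)$;
- the balanced plan has $(\lambda,c)=(1-a+N/(2C),\ a)$.

Against a common rival price, an SP's inverse demand is concave and decreasing. The first-order condition therefore gives a pure equilibrium, namely
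$$
p_i=Dx_i,\qquad x_i=\frac{w}{\lambda+N(c+s)+D},\qquad D=\frac{\lambda\,\big(\lambda+N(c+s)\big)}{\lambda+(N-1)(c+s)} .
$$
The table lists $\mathrm{SW}/\mathrm{OPT}$ at this equilibrium and under monopoly.

| | $\sigma=0$ | $\sigma=1$ | $\sigma=10$ |
|---|---|---|---|
| Competition, full sharing | 0.07 | 0.76 | 0.99 |
| Competition, exclusive licenses | 0.05 | 0.07 | 0.24 |
| Competition, balanced plan | 0.51 | 0.67 | 0.92 |
| Monopoly, full sharing | 1.00 | 0.94 | 0.79 |

At $\sigma=0$, full sharing and exclusive licenses both lose more than nine tenths of the welfare. The balanced plan attains $0.51$, and by Theorem 4 no plan exceeds $0.523$. At the two larger values of $\sigma$, full sharing does better, so the plan gives up some welfare there in return for its guarantee.

## VII. Conclusion

With linear congestion and single-AP providers, frequency and power assignments can secure half of the first best in every interference network, and no larger fraction in the worst case. The guarantee covers pure equilibria for general demand and all correlated equilibria for linear demand. The regulator needs the interference matrix, but it needs neither the demand curve nor control over prices.

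The model neglects noise and treats even use of the licensed frequencies as a term of the license. We have not shown that a pure equilibrium always exists, nor extended Theorem 1 to mixed equilibria with nonlinear demand. We also do not know whether the constant $2/5$ in Theorem 3 can be raised to $1/2$.
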